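# AN ASYMPTOTICALLY OPTIMAL VAPNIK–ČERVONENKIS ENTROPY INEQUALITY AND APPLICATIONS TO THE NOISE LEVEL OF PROJECTION PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any distribution and any countable class of sets, this paper bounds the exponential moments of the largest deviation $D_n$ of the empirical measure by an explicit integral of a concave majorant of the Vapnik–Červonenkis entropy. For every shape of the majorant with finite integral, the bound is optimal for both the mean and the upper tail exponent, in the limit where first the sample and then the class become large. For Vapnik–Červonenkis dimension $V<n$ it gives $ED_n\leqslant 1.498\sqrt{V/n}+(2V/n)\log(3n/V)$. With $V=d+1$ this covers the Kolmogorov distance in the worst direction under every distribution on $R^d$. The best leading constant for half spaces in high dimension is not determined, but is shown to lie between $1$ and $1.498$.

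## § 1. Introduction

Let $X_1,X_2,\dots$ be independent with a common distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them. For a nonempty countable class $\mathscr C$ of measurable sets, define

$$D_n=\sup_{A\in\mathscr C}\,\big(P_n(A)-P(A)\big).\tag{1.1}$$

Write $\Delta(x_1,\dots,x_m)$ for the number of different traces $A\cap\{x_1,\dots,x_m\}$, $A\in\mathscr C$. The Vapnik–Červonenkis (VC) entropy and the growth function are

$$H(m)=E\log\Delta(X_1,\dots,X_m),\qquad \Pi(m)=\max_{x_1,\dots,x_m}\Delta(x_1,\dots,x_m).\tag{1.2}$$

The class of complements has the same $\Delta$, so all our bounds hold for $P-P_n$ as well.

The main example is the class of open half spaces of $R^d$ with rational coefficients. Every open or closed half space is a pointwise limit of these. Hence $D_n$ is then the largest two-sided Kolmogorov distance between a one-dimensional projection of $P_n$ and the same projection of $P$.

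Vapnik and Červonenkis [1] proved that $P_n$ converges uniformly on $\mathscr C$ if and only if $H(m)/m\to0$. Devroye [2] brought their inequality to the form

$$P(D_n>\varepsilon)\leqslant 4e^8\,\Pi(n^2)\exp(-2n\varepsilon^2).\tag{1.3}$$

For half spaces, Huber [3] lowered the factor of order $n^{2d}$ to one of order $n^d$ under spherical symmetry. Zhu [4] obtained

$$P(D_n>\varepsilon+d/n)\leqslant 4(2\pi d)^{-1/2}(en/d)^d\exp(-2n\varepsilon^2)\tag{1.4}$$

for a wider family of distributions. Their purpose was to locate the noise level of projection pursuit. Inequality (1.4) places it below about $\sqrt{d\log(en/d)/(2n)}$, whereas one of Öhrvik's fits to simulations [5] is $1.11\sqrt{d/n}$.

Chaining removes the logarithm (Dudley [6], Haussler [7]). For VC dimension $V$, Talagrand [8] proved

$$P(\sqrt n\,D_n>x)\leqslant \frac Cx\Big(\frac{Cx^2}{V}\Big)^V\exp(-2x^2)\tag{1.5}$$

for $x\geqslant C\sqrt V$, with an unspecified constant $C$. The explicit constants usually obtained by chaining are too large to serve as a noise level; see for instance [9, Theorem 13.7]. The recent refinement [10] of the counting argument still contains the growth function at the full sample size.

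The inequalities (1.3) and (1.4) come from counting sets. This paper asks how large $D_n$ can be when only the entropy function $H$ is known. If $h$ is a concave nondecreasing majorant of $H$, we prove a finite-sample inequality whose limiting form is

$$\limsup_{n\to\infty}P(\sqrt n\,D_n>x)\leqslant\exp\Big\{-2x^2+\int_0^1h\Big(\frac{2x^2}{u^2\log2}\Big)du\Big\}.\tag{1.6}$$

So the count on $n^2$ points in (1.3) is replaced by an average of entropies on about $n\varepsilon^2$ points, at no cost in the exponent. We also prove that the underlying bound on exponential moments is asymptotically attained for every shape of $h$. To our knowledge, such a sharp bound was previously available only for $h(m)=\min(R,m\log2)$, where it reduces to the union bound over $e^R$ sets.

Several ideas in the proof are borrowed. The bias of a selected set is controlled by mutual information, as in [11]. This was combined with chaining in [12] and with the growth function in [13]. The bound of the entropies of successive Bayes predictions by $\log\Delta$ comes from [14]. Conditioning on the past of one sequence and the future of another is a device of information theory [15]. The increasing exponential tilts, and Examples 1 and 2, are modelled on Derrida's random energy models [16]. The step that yields the sharp constant is Lemma 1, in which a single entropy pays for both the information term and the variance term of the chain.

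Section 2 states the theorems and proves the inequalities. Section 3 constructs three examples, the first of which proves optimality. Section 4 returns to projection pursuit.

## § 2. Probability Inequalities

Call a function $h:[0,\infty)\to[0,\infty)$ a *profile* if it is concave and nondecreasing and $h(m)\leqslant m\log2$. For majorants of $H$ the last condition is no restriction, since $\Delta\leqslant2^m$. Put

$$h^*(t)=\int_0^1h\Big(\frac{t}{u^2\log2}\Big)du,\qquad J(h)=\frac1{4\sqrt{2\log2}}\int_0^\infty\frac{h(m)}{m^{3/2}}\,dm,\tag{2.1}$$

and $\Lambda_h(s)=s^2/8+h^*(s^2/8)$. A change of variable gives

$$h^*(t)=\frac12\sqrt{\frac t{\log2}}\int_{t/\log2}^\infty\frac{h(m)}{m^{3/2}}\,dm\leqslant\sqrt{8t}\,J(h).\tag{2.2}$$

**Theorem 1.** *Let $h$ be a profile with $H(m)\leqslant h(m)$ for all integers $m\geqslant1$. Then for all integers $N>n\geqslant1$ and all $\theta>0$,*

$$\log E\exp\Big\{\theta n\Big(1-\frac nN\Big)D_n\Big\}\leqslant\frac{n\theta^2}8+h^*\Big(\frac{n\theta^2}8\Big)+2\theta h(N).\tag{2.3}$$

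*Consequently, for every $\varepsilon>0$,*

$$P\Big\{\Big(1-\frac nN\Big)D_n>\varepsilon+\frac{2h(N)}n\Big\}\leqslant\exp\{-2n\varepsilon^2+h^*(2n\varepsilon^2)\},\tag{2.4}$$

$$\Big(1-\frac nN\Big)ED_n\leqslant\frac{J(h)}{\sqrt n}+\frac{2h(N)}n.\tag{2.5}$$

*If also $\log\Pi\leqslant h$, then $2h(N)$ may be replaced by $h(N)$ in (2.3)–(2.5). If $J(h)<\infty$, then for every $s>0$*

$$\limsup_{n\to\infty}\sqrt n\,ED_n\leqslant J(h),\qquad\limsup_{n\to\infty}\log Ee^{s\sqrt nD_n}\leqslant\Lambda_h(s).\tag{2.6}$$

**Theorem 2.** *Let $\mathscr C$ have VC dimension at most $V$, where $1\leqslant V<n$. Put*

$$c_0=\sqrt{\frac2{\log2}}\,\log(1+\sqrt2)=1.4971\ldots,\qquad\delta=\frac{2V}n\log\frac{3n}V.$$

*Then for every $P$,*

$$P(D_n>\varepsilon+\delta)\leqslant\Big(\frac{58\,n\varepsilon^2}V\Big)^V\exp(-2n\varepsilon^2)\qquad\text{for }\varepsilon\geqslant\sqrt{V/(2n)},\tag{2.7}$$

$$P\big(D_n>c_0\sqrt{V/n}+\delta+\varepsilon\big)\leqslant\exp(-2n\varepsilon^2)\qquad\text{for }\varepsilon>0,\tag{2.8}$$

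$$ED_n\leqslant\min\Big\{c_0\sqrt{V/n}+\delta,\ \tfrac73\sqrt{V/n}\Big\}.\tag{2.9}$$

To express optimality we fix the shape of the profile and increase its size. Let $h_k(m)=k\,h(m/k)$. Then $J(h_k)=\sqrt k\,J(h)$ and $\Lambda_{h_k}(s\sqrt k)=k\Lambda_h(s)$.

**Theorem 3.** *Let $h$ be any profile with $J(h)<\infty$. For $k=1,2,\dots$ there are a finite class and a distribution with $H\leqslant h_k$ whose deviations $D_n^{(k)}$ satisfy, for all $s>0$ and $x>J(h)$,*

$$\lim_{k\to\infty}\lim_{n\to\infty}\sqrt{n/k}\;ED_n^{(k)}=J(h),\tag{2.10}$$

$$\lim_{k\to\infty}\lim_{n\to\infty}\frac1k\log E\exp\big(s\sqrt{kn}\,D_n^{(k)}\big)=\Lambda_h(s),\tag{2.11}$$

$$\lim_{k\to\infty}\lim_{n\to\infty}\frac1k\log P\big(D_n^{(k)}>x\sqrt{k/n}\big)=-\sup_{s>0}\{sx-\Lambda_h(s)\}.\tag{2.12}$$

By (2.6) and Markov's inequality, no sequence of classes with $H\leqslant h_k$ has larger limits. Theorem 3 is proved in Example 1.

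We begin with two lemmas. In them the sample space is finite, $P$ charges every point, and $0<\theta\leqslant1$. Let $A=A(X_1,\dots,X_n)\in\mathscr C$ attain the supremum in (1.1). Let $Q$ be the law whose density with respect to $P^n$ is proportional to $e^{\theta nD_n}$, and let $K=\mathrm{KL}(Q\|P^n)$ be its relative entropy.

Give $(X_1,\dots,X_n)$ the law $Q$. Independently, take i.i.d. pairs $T_j=(Y_j,U_j)$, $1\leqslant j\leqslant n$, where $Y_j$ has law $P$ and $U_j$ is uniform on $[0,1]$ and independent of $Y_j$. Denote expectation on this space by $\mathbb E$. By the choice of $Q$,

$$\log Ee^{\theta nD_n}=\theta\sum_{i=1}^n\mathbb E\,[1_A(X_i)-P(A)]-K.\tag{2.13}$$

For $0\leqslant r\leqslant1$ put $L_j^r=1_A(Y_j)1\{U_j\leqslant r\}$. Thus the label of each auxiliary point is shown with probability $r$. Define

$$\mathscr F_{i,r}=\sigma(X_{<i},\,T_{>i},\,L^r_{>i}),\qquad\mathscr F_{i,*}=\sigma(X_{<i},\,T_{>i},\,A).$$

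The fields $\mathscr F_{i,r}$ increase with $r$ and are contained in $\mathscr F_{i,*}$. Put

$$M_{i,r}(x)=\mathbb E\,[1_A(x)\mid\mathscr F_{i,r}],\qquad K_{i,r}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i\mid\mathscr F_{i,r})\,\|\,P\big),$$

and define $K_{i,*}$ in the same way from $\mathscr F_{i,*}$. We use the elementary version of $M_{i,r}$, which is a step function of $r$ with jumps only at the $U_j$. Finally let

$$b(p)=-p\log p-(1-p)\log(1-p),\qquad\bar H(r)=\mathbb E\log\Delta(Y_j:U_j\leqslant r).$$

**Lemma 1.** *For $0\leqslant r\leqslant1$,*

$$\sum_{i=1}^n\Big[K_{i,r}+r\,\mathbb E\!\int b(M_{i,r})\,dP\Big]\leqslant K+\bar H(r),\qquad\sum_{i=1}^nK_{i,*}\leqslant K+\log|\mathscr C|.$$

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. Let $K_i=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X_i\mid X_{<i})\|P)$, so that $\sum_iK_i=K$. Since the $T_j$ are independent of the $X_j$,

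$$K_{i,r}=K_i+I(X_i;L^r_{>i}\mid X_{<i},T_{>i}),\qquad K_{i,*}=K_i+I(X_i;A\mid X_{<i}).$$

The second assertion follows, because $\sum_iI(X_i;A\mid X_{<i})\leqslant\mathrm{Ent}(A)\leqslant\log|\mathscr C|$.

For the first, let $\Phi_i=\mathrm{Ent}(L^r_{>i}\mid X_{\leqslant i},T_{>i})$. The pair $T_i$ is independent of $(X_1,\dots,X_n,T_{>i})$. Hence the chain rule gives

$$\begin{aligned}\Phi_{i-1}&=\mathrm{Ent}(L^r_{>i}\mid X_{<i},T_{>i})+\mathrm{Ent}(L_i^r\mid\mathscr F_{i,r},T_i)\\&=\Phi_i+(K_{i,r}-K_i)+r\,\mathbb E\!\int b(M_{i,r})\,dP.\end{aligned}$$

Sum over $i$. We have $\Phi_n=0$. Also $\Phi_0\leqslant\bar H(r)$, because, given the $T_j$, the vector $(L^r_j)_{j\leqslant n}$ takes at most $\Delta(Y_j:U_j\leqslant r)$ values. ∎

For $0<\lambda\leqslant1$ put

$$\rho(\lambda)=\frac{\lambda^2e^\lambda}{8\log2},$$

which is less than $1$.

**Lemma 2.** *For every $i$,*

$$\mathbb E\,[1_A(X_i)-P(A)]\leqslant\frac\theta8+K_{i,*}+\int_\theta^1\Big[K_{i,\rho(\lambda)}+\rho(\lambda)\,\mathbb E\!\int b(M_{i,\rho(\lambda)})\,dP\Big]\frac{d\lambda}{\lambda^2}.$$

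*Proof.* We first prove a numerical inequality. For $0\leqslant p\leqslant1$ and $0<\lambda\leqslant1$, let $z=1+(e^\lambda-1)p$ and $q=e^\lambda p/z$. We claim that

$$0\leqslant e^{\lambda q}-z\leqslant\rho(\lambda)\,b(p).\tag{2.14}$$

Put $\gamma=\lambda q-\log z$. As a function of $\lambda$, $\log z$ has first derivative $q$ and second derivative $q(1-q)\in[0,1/4]$. Hence $0\leqslant\gamma\leqslant\lambda^2/8$. With $a=e^\lambda$ and $\phi(x)=x\log x$,

$$z\gamma=(1-p)\phi(1)+p\phi(a)-\phi(z)=p(1-p)(a-1)^2\,\phi[1,z,a],$$

where the bracket denotes a second divided difference. Since $\phi''$ decreases, $\phi[1,z,a]\leqslant\phi[1,1,a]$. Using the convexity of the exponential function, and then $e^{-\lambda}\leqslant1-\lambda/2$, we get

$$z\gamma\leqslant p(1-p)\int_0^\lambda se^s\,ds\leqslant p(1-p)\,\frac{\lambda^2}2\cdot\frac{1+2e^\lambda}3\leqslant p(1-p)\,\frac{\lambda^2e^\lambda}2\Big(1-\frac\lambda6\Big).$$

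Now $e^{\lambda q}-z=z(e^\gamma-1)\leqslant z\gamma e^{\lambda^2/8}$, and $(1-\lambda/6)e^{\lambda^2/8}\leqslant1$. The standard inequality $b(p)\geqslant4p(1-p)\log2$ (see [17]) completes the proof of (2.14).

Fix $i$ and write $\mathscr F_\lambda=\mathscr F_{i,\rho(\lambda)}$. Let $z_\lambda(x)$ and $q_\lambda(x)$ be the quantities above, with $p=M_{i,\rho(\lambda)}(x)$. Put $\mu=\mathbb EP(A)$ and define the random functions

$$R_\lambda=\log\big(1+(e^\theta-1)\mu\big)+\int_\theta^\lambda q_s\,ds,\qquad f_\lambda=\lambda q_\lambda-R_\lambda,\qquad f_*=1_A-R_1.$$

Here $R_\lambda\geqslant0$. The functions $R_\lambda$ and $f_\lambda$ are $\mathscr F_\lambda$-measurable, and $f_*$ is $\mathscr F_{i,*}$-measurable. The derivative of $R_\lambda/\lambda$ is $f_\lambda/\lambda^2$. Together with Hoeffding's lemma [18], this gives

$$f_*+\int_\theta^1f_\lambda\,\frac{d\lambda}{\lambda^2}=1_A-\frac{R_\theta}\theta\geqslant1_A-\mu-\frac\theta8.\tag{2.15}$$

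Next we show that

$$\mathbb E\!\int e^{\lambda1_A-R_\lambda}\,dP=1\qquad(\theta\leqslant\lambda\leqslant1).\tag{2.16}$$

This is true at $\lambda=\theta$. The left side is absolutely continuous in $\lambda$, with derivative $\mathbb E\int(1_A-q_\lambda)e^{\lambda1_A}e^{-R_\lambda}dP$. The derivative vanishes, since

$$\mathbb E\,[(1_A-q_\lambda)e^{\lambda1_A}\mid\mathscr F_\lambda]=e^\lambda M_{i,\rho(\lambda)}-q_\lambda z_\lambda=0.$$

At $\lambda=1$, (2.16) says that $\mathbb E\int e^{f_*}dP=1$. After conditioning on $\mathscr F_\lambda$, it says that $\mathbb E\int z_\lambda e^{-R_\lambda}dP=1$. So (2.14) yields

$$\mathbb E\!\int e^{f_\lambda}dP-1=\mathbb E\!\int(e^{\lambda q_\lambda}-z_\lambda)e^{-R_\lambda}dP\leqslant\rho(\lambda)\,\mathbb E\!\int b(M_{i,\rho(\lambda)})\,dP.$$

For any probability $P'$ and any function $f$ one has $\int f\,dP'\leqslant\mathrm{KL}(P'\|P)+\int e^fdP-1$. Applying this to the conditional laws of $X_i$, we obtain

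$$\mathbb Ef_*(X_i)\leqslant K_{i,*},\qquad\mathbb Ef_\lambda(X_i)\leqslant K_{i,\rho(\lambda)}+\rho(\lambda)\,\mathbb E\!\int b(M_{i,\rho(\lambda)})\,dP.$$

It remains to evaluate (2.15) at $X_i$ and take expectations. ∎

*Proof of Theorem 1.* **Step 1: a finite sample space.** Sum Lemma 2 over $i$ and apply Lemma 1. The total coefficient of $K$ is $1+\int_\theta^1\lambda^{-2}d\lambda=1/\theta$, so $K$ cancels in (2.13). Hence, for $0<\theta\leqslant1$,

$$\log Ee^{\theta nD_n}\leqslant\frac{n\theta^2}8+\theta\Big[\log|\mathscr C|+\int_\theta^1\bar H(\rho(\lambda))\,\frac{d\lambda}{\lambda^2}\Big].\tag{2.17}$$

For every $\theta>0$, Hoeffding's lemma and a sum over $\mathscr C$ also give

$$\log Ee^{\theta nD_n}\leqslant n\theta^2/8+\log|\mathscr C|.\tag{2.18}$$

**Step 2: reduction to a finite sample space.** As in [2], enlarge the sample to $N$ points. We have

$$E\,[P_n-P_N\mid X_1,\dots,X_n]=(1-n/N)(P_n-P).$$

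The functional $\Psi(\nu)=\exp(\theta n\sup_A\nu(A))$ is convex. Let $\tilde P_n$ be the empirical measure of $n$ draws with replacement from $X_1,\dots,X_N$. Then

$$E\exp\{\theta n(1-n/N)D_n\}\leqslant E\Psi(P_n-P_N)\leqslant E\Psi(\tilde P_n-P_N).\tag{2.19}$$

The first inequality is Jensen's. The second is Hoeffding's comparison of sampling without and with replacement [18], whose usual coupling proof applies to measures. Indeed, continue drawing until $n$ distinct indices have appeared. They form a uniform $n$-subset, and given this subset each of the first $n$ draws is uniform on it. So Jensen's inequality applies again.

Given $(X_1,\dots,X_N)=x$, apply Step 1 to the distribution $P_N$ and the class of traces on $x$. Let $S_r$ be the set of indices produced by a Binomial$(n,r)$ number of independent uniform draws from $\{1,\dots,N\}$. The bracket in (2.17) becomes

$$F(x)=\log\Delta(x)+\int_\theta^1E_S\log\Delta(x_j:j\in S_{\rho(\lambda)})\,\frac{d\lambda}{\lambda^2}.$$

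Thus, for $\theta\leqslant1$, the left side of (2.3) is at most $n\theta^2/8+\log Ee^{\theta F}$.

**Step 3: the mean of $F$.** Since $h$ is concave and nondecreasing, $EH(|S_r|)\leqslant h(nr)$. Substituting $u=\theta/\lambda$,

$$\theta EF\leqslant\theta h(N)+\int_\theta^1h\big(n\rho(\theta/u)\big)\,du.\tag{2.20}$$

The right side is at most $h(N)$, because $n\rho\leqslant N$. Moreover $ue^{-\theta/(2u)}\geqslant u-\theta/2$, so

$$n\rho(\theta/u)\leqslant\frac{n\theta^2/8}{(u-\theta/2)^2\log2}.$$

Therefore

$$\theta EF\leqslant h(N),\qquad\theta EF\leqslant\theta h(N)+h^*(n\theta^2/8).\tag{2.21}$$

If $\log\Pi\leqslant h$, these bounds hold for $\theta F(x)$ at every $x$. In that case (2.3) follows with $h(N)$ in place of $2h(N)$; for $\theta>1$ we use (2.18) instead of (2.17).

**Step 4: the fluctuation of $F$.** A function $F\geqslant0$ is called self-bounding if there are functions $F_j$, not depending on $x_j$, such that

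$$0\leqslant F-F_j\leqslant1,\qquad\sum_j(F-F_j)\leqslant F.$$

We use two results of Boucheron, Lugosi and Massart [19]:

(a) $\log_2\Delta$ is self-bounding, with $F_j$ obtained by deleting $x_j$;

(b) a self-bounding function of independent variables satisfies $\log Ee^{tF}\leqslant(e^t-1)EF$ for $t>0$.

Our $F$ is a positive combination of functions $\log\Delta(x_j:j\in S)$. The terms containing a given index have total weight at most

$$1+\int_0^1\rho(\lambda)\lambda^{-2}d\lambda=1+\frac{e-1}{8\log2}<\frac1{\log2}.$$

So $F$ is self-bounding by (a). For $\theta\leqslant1$, (b) and (2.21) give

$$\log Ee^{\theta F}\leqslant(1+\theta)\,\theta EF\leqslant h^*(n\theta^2/8)+2\theta h(N).$$

For $\theta>1$, use (2.18) and the bound $\log E\Delta(X_1,\dots,X_N)\leqslant(e-1)h(N)$, which again follows from (a) and (b). This proves (2.3).

**Step 5: consequences.** Markov's inequality with $\theta=4\varepsilon$ gives (2.4). Jensen's inequality and (2.2), with $\theta\to0$, give (2.5). If $J(h)<\infty$, then $h^*$ is continuous and $h(m)=o(\sqrt m)$. To obtain (2.6), take $N=jn$ and $\theta=s/(\sqrt n(1-1/j))$, let $n\to\infty$, and then let $j\to\infty$. ∎

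*Proof of Theorem 2.* Define the profile

$$\sigma(u)=\begin{cases}u\log2,&0\leqslant u\leqslant2,\\ u\log u-(u-1)\log(u-1),&u\geqslant2.\end{cases}$$

Sauer's lemma $\Pi(m)\leqslant\sum_{j\leqslant V}\binom mj$ and the entropy bound for binomial sums give

$$\log\Pi(m)\leqslant h(m):=V\sigma(m/V).\tag{2.22}$$

Two integrations by parts show that

$$\int_0^\infty\frac{\sigma(u)}{u^{3/2}}\,du=-4\int_0^\infty\sigma''(u)\sqrt u\,du=4\int_2^\infty\frac{du}{\sqrt u\,(u-1)}=8\log(1+\sqrt2).$$

Hence $J(h)=c_0\sqrt V$. Also $\sigma(u)\leqslant\log(eu)$ for $u\geqslant1$, so

$$h^*(t)\leqslant V\log\frac{e^3t}{V\log2}\qquad\text{for }t\geqslant V.\tag{2.23}$$

Take $N=\lceil n^2/V\rceil$ and $y=NV/n^2\in[1,2]$. Then

$$\frac nN+\frac{h(N)}n\leqslant\frac Vn\Big(\frac1y+1+\log y+2\log\frac nV\Big)\leqslant\delta,$$

because $3/2+\log2<2\log3$. Since $D_n\leqslant1$, Theorem 1 yields

$$\log Ee^{\theta n(D_n-\delta)}\leqslant n\theta^2/8+h^*(n\theta^2/8).$$

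Taking $\theta=4\varepsilon$ and using (2.23) with $2e^3/\log2<58$, we get (2.7). Using (2.2) instead, we get (2.8) and the first bound in (2.9).

If $n/V\geqslant300$, that first bound is at most $2.29\sqrt{V/n}$. If $n/V<300$, apply (2.18) and (2.19) with $N=20n$ and optimize over $\theta$. This gives

$$ED_n\leqslant\frac{20}{19}\sqrt{\frac{V\log(6000e)}{2n}}<2.32\sqrt{V/n},$$

which completes (2.9). ∎

## § 3. Three Examples

The examples show how much room is left in our bounds when one knows the entropy, when one knows the growth bound (2.22), and when the sets are half spaces. Throughout, $G$ is the centred Gaussian process with covariance $P(A\cap B)-P(A)P(B)$. For a finite class, $\sqrt nD_n$ converges in law to $\max_AG(A)$. By Hoeffding's inequality, its mean and its exponential moments converge as well.

**Example 1.** Independent blocks (proof of Theorem 3).

Suppose first that $h$ is piecewise linear with finitely many pieces and is eventually constant. Then

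$$h(m)=\sum_i\min(R_i,\ \alpha_im\log2),$$

where the numbers $\alpha_i\log2>0$ are the drops of its slope, so that $\sum\alpha_i\leqslant1$. After adding a term with $R_i=0$ if necessary, we may assume $\sum\alpha_i=1$.

Let $N_i=\lfloor e^{kR_i}\rfloor$. The sample space is the disjoint union of the cubes $\{0,1\}^{N_i}$, and $P$ spreads mass $\alpha_i$ uniformly over the $i$th cube. A set of the class is formed by choosing one coordinate $j_i$ in each cube and taking the points of that cube whose coordinate $j_i$ equals $1$.

If $m_i$ sample points fall in the $i$th cube, then $\Delta\leqslant\prod_i\min(N_i,2^{m_i})$. Jensen's inequality gives $H\leqslant h_k$.

Every set has probability $1/2$, and the centred coordinates are orthogonal. So $k^{-1/2}\max_AG(A)$ is a sum of independent variables $\xi_i$, where $\xi_i$ is the maximum of $N_i$ independent $N(0,\alpha_i/(4k))$ variables. By the usual asymptotics of Gaussian maxima, $E\xi_i\to\sqrt{\alpha_iR_i/2}$. This is the value of $J$ at the $i$th term of $h$.

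Put $a_i=\alpha_is^2/8$. Jensen's inequality gives

$$\liminf_k k^{-1}\log Ee^{sk\xi_i}\geqslant2\sqrt{a_iR_i}.$$

If $a_i>R_i$, then $P(\xi_i>\alpha_is/4)=\exp\{k(R_i-a_i)+o(k)\}$, and the same lower limit is at least $a_i+R_i$. On the other hand,

$$a_i+\int_0^1\min\Big(R_i,\frac{a_i}{u^2}\Big)du=\begin{cases}2\sqrt{a_iR_i},&a_i\leqslant R_i,\\ a_i+R_i,&a_i>R_i,\end{cases}$$

and the left sides add up to $\Lambda_h(s)$. This proves the lower bounds in (2.10) and (2.11) for such $h$.

A general profile is the increasing limit of profiles $h^{(j)}$ of this kind: interpolate $h$ linearly on the grid of mesh $2^{-j}$ in $[0,j]$, and continue by a constant. By monotone convergence, $J(h^{(j)})\to J(h)$ and $\Lambda_{h^{(j)}}\to\Lambda_h$. Letting $j=j(k)$ tend to infinity slowly enough, we obtain the lower bound in (2.10), and that in (2.11) for all rational $s$. The latter extends to all $s$, because $s^{-1}\log Ee^{s\xi}$ is nondecreasing in $s$ and $\Lambda_h$ is continuous. The upper bounds follow from (2.6).

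The upper bound in (2.12) follows from (2.11) and Markov's inequality. For the lower bound, (2.2) shows that $\Lambda_h$ is continuously differentiable on $(0,\infty)$, with $\Lambda_h'(0+)=J(h)$ and $\Lambda_h'(s)\geqslant s/4$. Given $x'>x$, choose $s$ with $\Lambda_h'(s)=x'$. By (2.11) at values near $s$, the variable $\xi=k^{-1/2}\max_AG(A)$ converges in probability to $x'$ under the law tilted by $e^{sk\xi}$. Hence

$$\liminf_k k^{-1}\log P(\xi>x)\geqslant\Lambda_h(s)-sx'\geqslant-\sup_{t>0}\{tx'-\Lambda_h(t)\}.$$

The supremum is a finite convex function of $x'$, so we may let $x'\downarrow x$. ∎

**Example 2.** A tree of sets.

By Theorem 3, the constant $c_0$ is optimal under the hypothesis $H(m)\leqslant V\sigma(m/V)$. We now show that under the stronger hypothesis (2.22) it still cannot be lowered below $\sqrt2$, which is within six per cent of $c_0$. The classes constructed satisfy (2.22), but we do not claim that their VC dimension is at most $V$.

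Fix $0<\tau\leqslant1$, $0<\beta<\tau^2/4$ and an integer $\ell\geqslant2$. Let $k\to\infty$ and $V=\lceil(1+\tau)k\rceil$. Let $P$ be uniform on $k^2$ points, and take a rooted tree of depth $\ell$ in which every inner node has $\lfloor e^{\beta k}\rfloor$ children.

Attach independent symmetric symbols $\zeta_v(x)\in\{-1,0,1\}$ to all points $x$ and all nodes $v$ other than the root. The probability of $0$ is $e^{-\beta}$ at inner nodes and zero at leaves. Call $x$ *open at* $v$ if its symbols vanish on the whole path from the root to $v$, including $v$. For a leaf $w$, let $A_w$ consist of the points whose first nonzero symbol on the path to $w$ is $+1$.

*The growth function.* Fix a node and a set of $k$ points. The probability that $k^2$ or more children of the node have zero symbols on the whole set is at most $1/(k^2)!$. There are only $e^{O(k\log k)}$ choices of the node and the set. So, with probability tending to one, every set of $k$ points is entirely open at no more than $\ell k^{2\ell}$ nodes. Assume this event.

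Let $S$ have $m>2V$ points, and call a node *heavy* if at least $2k$ points of $S$ are open there. By double counting, there are at most $\ell k^{2\ell}\binom mk/\binom{2k}k$ heavy nodes. The root is heavy and no leaf is, so each path has a first node that is not heavy. The leaves descending from such a node give at most $4^k$ traces on $S$. Since $\binom{2k}k\geqslant4^k/(2k+1)$,

$$\log\Delta(S)\leqslant k\sigma(m/k)+\beta k+O(\log k),$$

uniformly in $S$. Moreover

$$V\sigma(m/V)-k\sigma(m/k)=\int_k^V\log\frac{m-t}t\,dt\geqslant\int_k^V\Big(1-\frac tV\Big)dt\geqslant\frac{\tau^2k}4.$$

So (2.22) holds for $m>2V$ when $k$ is large. For $m\leqslant2V$ it is trivial.

*The deviation.* Let $g_x$ be independent standard normal variables. We can realize $G$ so that, uniformly in $w$,

$$G(A_w)=\frac1{2k}\sum_xg_x\big(2\cdot1_{A_w}(x)-1\big)+O_p(1).$$

With probability tending to one, $\max_x|g_x|\leqslant\log k$. By Bernstein's inequality and a union bound over the $e^{O(k)}$ nodes, we may also assume that at every node of depth $l<\ell$ the sum of $g_x^2$ over the open points is $(e^{-\beta l}+o(1))k^2$.

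Descend from the root, passing from $v$ to the child $u$ that maximizes $\sum g_x\zeta_u(x)$, where the sum is over the points open at $v$. Given the $g_x$ and the symbols already examined, these sums are independent over $u$. If $v$ has depth $l\leqslant\ell-2$, their variance is $(1-e^{-\beta})(e^{-\beta l}+o(1))k^2$, and their terms are bounded by $\log k$. Kolmogorov's lower exponential bound therefore gives them Gaussian tails, on the logarithmic scale, at distances of order $\sqrt k$ standard deviations. So, with probability tending to one, the largest of them is at least

$$(1-o(1))\,k\sqrt{2\beta k(1-e^{-\beta})e^{-\beta l}}.$$

The last step contributes a nonnegative amount with probability tending to one. Also $E(\max_wG(A_w))^-\leqslant1/2$ for every choice of the symbols. By Fubini's theorem, some choice of the symbols satisfies both (2.22) and

$$\frac{E\max_wG(A_w)}{\sqrt V}\geqslant\sqrt{\frac{\beta(1-e^{-\beta})}{2(1+\tau)}}\ \sum_{l=0}^{\ell-2}e^{-\beta l/2}-o(1).$$

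The main term tends to $\sqrt2$ as $\ell\to\infty$, then $\beta\to0$, then $\tau\to0$.

**Example 3.** Half spaces and the moment curve.

Let $P$ be the law of $(U,U^2,\dots,U^d)$, with $U$ uniform on $[0,1]$. Up to null sets, half spaces cut out every union $B$ of intervals of $[0,1]$ with at most $d$ endpoints. For these sets $G(B)=\int_BdW-|B|\,W(1)$, where $W$ is a Brownian motion. Fatou's lemma, applied to finite subclasses containing the empty set, gives $\liminf_n\sqrt n\,ED_n\geqslant E\sup_BG(B)$.

We use the alternating extrema of Brownian motion studied in [20]. Fix $0<\tau<1$, and put $c=\sqrt{(1-\tau)/d}$ and $t_0=0$. For odd $j$, let $t_j$ be the first time at which $W$ is $c$ below its maximum since $t_{j-1}$. For even $j$, let it be the first time at which $W$ is $c$ above its minimum since $t_{j-1}$. Let $s_j$ be the time of that extremum.

The pairs $(t_j-t_{j-1},\ |W(s_j)-W(t_{j-1})|)$ are i.i.d. Their means are $c^2$ and $c$, by Lévy's theorem on reflected Brownian motion and Wald's identity. So each rise $W(s_{2j+1})-W(s_{2j})$ has mean $2c$.

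Take $B$ to be the union of the intervals $[s_{2j},s_{2j+1}]$ with $3\leqslant2j+1\leqslant d$. By Brownian scaling and the law of large numbers, as $d\to\infty$ we have $t_d<1$ with probability tending to one, and $\int_BdW=(1+o_p(1))\,dc$. Letting $\tau\to0$,

$$\liminf_{d\to\infty}\ \liminf_{n\to\infty}\sqrt{n/d}\;ED_n\geqslant1.\tag{3.1}$$

## § 4. Discussion of the Noise Level in Projection Pursuit

Let $\mathscr C$ be the class of half spaces of $R^d$, so that $V=d+1$, and let $n>d+1$. Under a completely specified null distribution $P$, inequality (2.8) shows that the rejection region

$$D_n>c_0\sqrt{\frac{d+1}n}+\frac{2(d+1)}n\log\frac{3n}{d+1}+\sqrt{\frac{\log(1/\alpha)}{2n}}\tag{4.1}$$

has level at most $\alpha$. This needs no symmetry or continuity of $P$, and no uniqueness of extremal half spaces.

When $n/d\to\nu$, Öhrvik's two empirical formulas lead to the central values

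$$\Big(\frac{\log(2e\nu)}{2\nu\sqrt\pi}\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac{1.232}\nu\Big)^{1/2},\tag{4.2}$$

and Huber proposed to regard a projection with a smaller index as noise (see [4, § 4]). For $\nu>1$, (2.8) and the Borel–Cantelli lemma give, for any sequence of distributions,

$$\limsup_{d\to\infty}D_n\leqslant\frac{c_0}{\sqrt\nu}+\frac{2\log(3\nu)}\nu\qquad\text{almost surely}.\tag{4.3}$$

That the first value in (4.2) has the wrong order for large $\nu$ already follows from (1.5). The new information concerns the second value: as $\nu\to\infty$, no distribution has a noise level more than $1.35$ times as large. Together with (3.1), Theorem 2 shows that the constants $C_d=\sup_P\limsup_n\sqrt{n/d}\,ED_n$ satisfy

$$1\leqslant\liminf_{d\to\infty}C_d\leqslant\limsup_{d\to\infty}C_d\leqslant1.4971\ldots\tag{4.4}$$

The results have two limitations. First, Theorem 3 establishes optimality among all classes with a given entropy bound. It does not identify the best constant for half spaces, or for classes of a given VC dimension. Second, the gain of (2.7) lies in the range that matters for the noise level, where $n/d$ is large and $\varepsilon$ is of order $\sqrt{d/n}$. Its shift $\delta$ exceeds the shift $d/n$ in (1.4) by a logarithmic factor, and its power of $\sqrt n\,\varepsilon$ exceeds that in (1.5) by one. Far out in the tail, the earlier inequalities can therefore be better where they apply.

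## References

[1] Vapnik, V. N. & Červonenkis, A. Ya., On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.*, **16** (1971), 264–280.

[2] Devroye, L., Bounds for the uniform deviation of empirical measures, *J. Multivariate Anal.*, **12** (1982), 72–79.

[3] Huber, P. J., Spurious structure? or improved bounds for the Kolmogorov index, Research Report, Harvard Univ. (1988). Quoted from [4].

[4] Zhu Lixing, The probability inequalities for the supreme of the empirical processes and applications to the testing of data structure, *Chin. Ann. of Math.*, **12B** (1991), 445–453.

[5] Öhrvik, J., Structure in noise (1987), and On the distribution of the Kolmogorov distance in the worst direction (1988), Research Reports, Univ. of Stockholm. Quoted from [4].

[6] Dudley, R. M., Central limit theorems for empirical measures, *Ann. Probab.*, **6** (1978), 899–929.

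[7] Haussler, D., Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A*, **69** (1995), 217–232.

[8] Talagrand, M., Sharper bounds for Gaussian and empirical processes, *Ann. Probab.*, **22** (1994), 28–76.

[9] Boucheron, S., Lugosi, G. & Massart, P., *Concentration Inequalities*, Oxford Univ. Press (2013).

[10] Iosevich, A., Vagharshakyan, A. & Wyman, E., A refinement of Vapnik–Chervonenkis' theorem, arXiv:2601.16411 (2026).

[11] Xu, A. & Raginsky, M., Information-theoretic analysis of generalization capability of learning algorithms, *Adv. Neural Inf. Process. Syst.*, **30** (2017).

[12] Asadi, A. R., Abbe, E. & Verdú, S., Chaining mutual information and tightening generalization bounds, *Adv. Neural Inf. Process. Syst.*, **31** (2018).

[13] Steinke, T. & Zakynthinou, L., Reasoning about generalization via conditional mutual information, *Proc. Conference on Learning Theory* (2020).

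[14] Haussler, D., Kearns, M. & Schapire, R. E., Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning*, **14** (1994), 83–113.

[15] Csiszár, I. & Körner, J., Broadcast channels with confidential messages, *IEEE Trans. Inform. Theory*, **24** (1978), 339–348.

[16] Derrida, B., A generalization of the random energy model which includes correlations between energies, *J. Physique Lett.*, **46** (1985), 401–407.

[17] Topsøe, F., Bounds for entropy and divergence for distributions over a two-element set, *J. Inequal. Pure Appl. Math.*, **2** (2001), Article 25.

[18] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

[19] Boucheron, S., Lugosi, G. & Massart, P., A sharp concentration inequality with applications, *Random Structures Algorithms*, **16** (2000), 277–292.

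[20] Neveu, J. & Pitman, J., Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion, *Séminaire de Probabilités XXIII*, Lecture Notes in Math., **1372** (1989), 239–247.
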